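# Minimax Optimal Cost-aware Labeling of Streaming Data for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts an unknown function along a stream of inputs. It pays its absolute error on each round and may buy a noisy label at price $B$. For functions in a reproducing kernel Hilbert space (RKHS), we determine the minimax total loss up to a universal constant, for every kernel, domain, horizon, price and noise level. One horizon-free algorithm attains this loss against adaptive arrivals and adapts to the arrival pattern. On $[0,1]^d$, the minimax loss after $T$ rounds is $\Theta\big(B^{\frac{2\nu+d}{6\nu+5d}}T^{\frac{4\nu+4d}{6\nu+5d}}\big)$ for the Matérn-$\nu$ kernel. For the squared exponential kernel it is $B^{1/3}T^{2/3}$ times a logarithmic factor whose exact order we identify. For Matérn kernels the algorithm also competes, on every individual sequence, with a learner that knows the sequence in advance. The ratio is $O(1)$ when $\nu<1$ and $O(\log^{1/3}T)$ otherwise.

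## 1 Introduction

When labels come from costly experiments, a learner watching a stream must decide which inputs deserve one. A label is paid for once, but its benefit is spread over future inputs that the learner has not yet seen.

Cai and Kandasamy (2023) formalized this trade-off by adding the labeling cost to the cumulative prediction error. For $K$ discrete types they proved arrival-dependent upper and lower bounds that agree up to a logarithm. For an RKHS on $[0,1]^d$, their Theorem 5 gives the bounds in the middle column below. It has no matching lower bound and no arrival-dependent form.

| Kernel | Cai and Kandasamy | Order of the minimax loss (this paper) |
|---|---|---|
| Squared exponential (SE) | $\tilde O\big(B^{\frac1{d+3}}T^{\frac{d+2}{d+3}}\big)$ | $B^{\frac13}T^{\frac23}\Big(\frac{\log^{d+1}(T/B)}{(\log\log(T/B))^{d}}\Big)^{\frac13}$ |
| Matérn-$\nu$ | $\tilde O\big(B^{\frac1{2d+3}}T^{\frac{2d+2}{2d+3}}\big)$ | $B^{\frac{2\nu+d}{6\nu+5d}}T^{\frac{4\nu+4d}{6\nu+5d}}$ |

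This paper makes three **contributions**.

- In §2 we characterize the minimax loss of an arbitrary kernel up to a universal constant. For any division of the domain into regions, our algorithm pays at most a constant times the sum of the regions' minimax losses, without knowing the division.
- In §3 we evaluate the characterization for the SE and Matérn kernels, leaving no logarithmic gap.
- Also in §3, we prove that for Matérn kernels the algorithm is optimal, or within $\log^{1/3}T$ of optimal, on each arrival sequence.

### Related work

The closest algorithm is QuFUR (Chen et al., 2021), which queries with probability proportional to the ridge regression variance. For squared error it adapts to hidden partitions of the stream, and it extends to kernels and to classes of bounded eluder dimension. Its guarantees hold up to logarithmic factors, and its lower bounds concern specially constructed linear instances. We take from it randomized uncertainty sampling and the aim of competing with every partition.

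One can also sample labels uniformly (Cesa-Bianchi et al., 2005) and run an online regression method (Rakhlin and Sridharan, 2014; Jézéquel et al., 2019). With suitable tuning this already leads to the worst-case powers of $T$ in the last column, so we do not regard those upper exponents alone as new. The new results are the constant-factor characterization for every kernel, the matching lower bounds, and the guarantee on individual sequences.

Our complexity measure is a variant of the eluder dimension of Russo and Van Roy (2013), and Lemma 8 adapts their pigeonhole argument. Huang et al. (2021) relate eluder dimension to information gain. Janz et al. (2026) find the exact order of the information gain for SE and Matérn kernels. The upper estimates in §A.3 follow from their work and are included for completeness. The lower estimates need a separate argument, since our measure can be smaller than the information gain by a logarithmic factor. For the different problem of kernel bandits, Ma and Scarlett (2026) give a lower bound for general kernels that is tight up to logarithms.

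The algorithm also borrows importance weighting (Beygelzimer et al., 2009), uncertainty-weighted regression (He et al., 2022) and self-confident tuning (Auer et al., 2002).

## 2 General Kernels

**Problem set up:** Let $\kappa$ be a positive semidefinite kernel on a set $\mathcal X$, with RKHS $\mathcal H$ and features $\phi_x=\kappa(x,\cdot)$. We assume $\kappa(x,x)>0$, since every function in $\mathcal H$ vanishes where this fails. The unknown function is $f\in\mathcal H$.

On round $t$ an input $x_t$ arrives, which may depend on $f$ and on the whole past. The learner chooses $\ell_t\in\{0,1\}$, observes $y_t=f(x_t)+\xi_t$ if $\ell_t=1$, and then predicts $p_t$. Given the past, $x_t$ and $\ell_t$, the noise satisfies $\mathbb E e^{a\xi_t}\le e^{a^2\sigma^2/2}$ for all real $a$. This includes centered noise bounded by $\sigma$. With $N_T=\sum_{t\le T}\ell_t$, the loss is
$$L_T=BN_T+\sum_{t=1}^T|f(x_t)-p_t|.$$

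Fix $B,\sigma,R>0$ and put $b=B+\sigma$. For $S\subseteq\mathcal X$, the minimax loss is $\mathcal V(S,T)=\inf\sup\mathbb EL_T$. The infimum is over learners. The supremum is over $\|f\|\le R$, admissible noise, and arrivals in $S$.

**The critical scale:** Write $\|h\|_V^2=\langle h,Vh\rangle$, and write $\phi\phi^\top$ for the operator $h\mapsto\langle\phi,h\rangle\phi$. Call $z_1,\dots,z_m$ *$(\rho,\beta)$-independent* if
$$\|\phi_{z_i}\|^2_{V_{i-1}^{-1}}>1\ \text{ for all } i,\qquad\text{where } V_i=\rho I+\beta\sum_{j\le i}\phi_{z_j}\phi_{z_j}^\top. \tag{1}$$
Equivalently, each $i$ has a witness $h\in\mathcal H$ with
$$h(z_i)^2>\rho\|h\|^2+\beta\sum_{j<i}h(z_j)^2. \tag{2}$$
Let $\operatorname{len}_S(\rho,\beta)$ be the supremum of the lengths of such sequences in $S$. It is nonincreasing in both arguments. With $\beta_\epsilon=1+\epsilon^2/\sigma^2$ and $\sup\emptyset=0$, define
$$D_S(\epsilon)=\sup\big\{m\in\mathbb N_+:\operatorname{len}_S(m\epsilon^2/R^2,\beta_\epsilon)\ge m\big\},\qquad g(\epsilon)=\Big(1+\frac B\epsilon\Big)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).$$
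Informally, $D_S(\epsilon)$ counts the values that must be learned separately to reach accuracy $\epsilon$, and $g(\epsilon)$ is the number of arrivals that justifies learning one of them. The *critical scale* is
$$\epsilon^\star(S,T)=\sup\{\epsilon\in(0,b]:\ g(\epsilon)D_S(\epsilon)\ge T\}. \tag{3}$$
It is positive for nonempty $S$ and nonincreasing in $T$.

### 2.1 Algorithm

The algorithm converts its uncertainty at $x_t$ into a tolerance $\tau_t$. This one number sets the labeling probability, the weight of the label, and the growth of the regularizer. We abbreviate $\phi_t=\phi_{x_t}$.

> **Algorithm 1.** Input: $\kappa,B,\sigma,R$. Set $\Lambda_0=0$. On round $t=1,2,\dots$:
>
> 1. Let $W_t(\tau)=R^{-2}(\Lambda_{t-1}+\tau)I+\sum_{s<t}\ell_sw_s\phi_s\phi_s^\top$. Let $\bar\tau_t>0$ solve $\|\phi_t\|^2_{W_t(\tau)^{-1}}=\tau/g(\tau)$.
> 2. Set $\tau_t=\min\{\bar\tau_t,\ b,\ R\|\phi_t\|\}$, $\ \Lambda_t=\Lambda_{t-1}+\tau_t$ and $w_t=\tau_tg(\tau_t)/\sigma^2$.
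> 3. Set $W_t=W_t(\tau_t)$ and $\hat f_t=W_t^{-1}\sum_{s<t}\ell_sw_sy_s\phi_s$.
> 4. Follow the first case that applies.
>    - *Regular round* ($\tau_t=\bar\tau_t$): label with probability $\tau_t/(B+\tau_t)$ and predict $\hat f_t(x_t)$.
>    - *Forced round* ($\tau_t=b$): label and predict $y_t$.
>    - *Null round* ($\tau_t=R\|\phi_t\|$): do not label, and predict $0$.

The equation in step 1 has exactly one root. Its left side is continuous, positive and decreasing, while its right side increases continuously from $0$ to $\infty$. The estimate $\hat f_t$ is weighted kernel ridge regression, so all quantities can be computed from kernel evaluations at $x_t$ and the labeled points. The algorithm uses neither $T$ nor $D_S$.

### 2.2 Theoretical Results

Complete proofs are in Appendix A.

**Upper bounds:** The input $R$ need not be a valid bound on $\|f\|$. Put $F=\max\{1,\|f\|/R\}$.

**Theorem 1 (Arrival-dependent Upper Bound).** *Fix disjoint nonempty sets $S_1,\dots,S_K\subseteq\mathcal X$ and integers $M_k\ge1$. Suppose that, almost surely, the first $T$ inputs lie in $\bigcup_kS_k$ and at most $M_k$ of them lie in $S_k$. Let $U=\sum_kM_k\,\epsilon^\star(S_k,M_k)$. Then Algorithm 1 satisfies*
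$$\mathbb EL_T\le 96\,F\,U.$$
*For $\delta\in(0,1)$ and $\iota=\log(5/\delta)$, it also satisfies $L_T\le CF\iota\,(U+b\iota)$ with probability at least $1-\delta$, where $C$ is universal.*

For a deterministic stream, the sets $S_k$ may be chosen in hindsight. For a worst-case bound, take $S_1=\mathcal X$. Applying the theorem at the horizons $2^j$ with failure probabilities $\delta/(2(j+1)^2)$, and using the monotonicity of $L_T$ and $\epsilon^\star$, makes the bound uniform in time.

**Corollary 2 (Worst-case Upper Bound).** *For all $T$, $\ \mathbb EL_T\le96FT\epsilon^\star(\mathcal X,T)$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$L_T\le 2CF\iota_T\big(T\epsilon^\star(\mathcal X,T)+b\iota_T\big),\qquad \iota_T=\log\big(10\log_2^2(4T)/\delta\big).$$

Theorem 1 also covers $K$ discrete types with means in $[0,1]$. Take $\kappa(k,k')=\mathbb 1\{k=k'\}$, $R=\sqrt K$ and $S_k=\{k\}$. Then $D_{S_k}\le1$, so $g(\epsilon^\star(S_k,M_k))\ge M_k$. Expanding $g$ gives
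$$\mathbb EL_T=O\Big(\sum_{k:M_k\ge1}\big[(B\sigma^2)^{1/3}M_k^{2/3}+\sigma\sqrt{M_k}+B\big]\Big).$$
The first term dominates once $M_k\ge\max\{B/\sigma,\sigma^2/B^2\}$. In expectation, this removes the logarithm from Theorem 1 of Cai and Kandasamy.

**Lower bounds:** The same scale is unavoidable for every kernel.

**Theorem 3 (Lower Bound).** *For every nonempty $S\subseteq\mathcal X$ and $T\ge1$, there is a deterministic sequence in $S^T$ on which, under $\mathcal N(0,\sigma^2)$ noise, every learner satisfies*
$$\sup_{\|f\|\le R}\mathbb EL_T\ge \tfrac1{50}\,T\epsilon^\star(S,T).$$
*This holds even if the learner knows the sequence in advance.*

**Corollary 4 (Minimax Loss).** *For every kernel and all $S,T,B,\sigma,R$,*
$$\tfrac1{50}\,T\epsilon^\star(S,T)\le\mathcal V(S,T)\le96\,T\epsilon^\star(S,T).$$
*In particular, in the setting of Theorem 1, $\ \mathbb EL_T\le4800\,F\sum_k\mathcal V(S_k,M_k)$.*

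**Proof sketches:** The weights are chosen so that the expected change in the ridge potential from a regular round's label is exactly $\tau_t-e_t^2/\tau_t$, where $e_t$ is the prediction error. This bounds the loss by $\sum_t\tau_t$ without confidence intervals. We then sort the labeled rounds with large $\tau_t$ into independent sequences, whose total cost decays geometrically across dyadic scales. For the lower bound, we repeat each point of an independent sequence in a block and draw $f$ from a Gaussian prior. A comparison of two determinants shows that labels bought in early blocks can resolve only proportionally many later blocks.

## 3 Squared Exponential and Matérn Kernels

Let $\mathcal X=[0,1]^d$. The SE kernel is $\exp(-|x-x'|^2/(2l^2))$. The Matérn kernel has smoothness $\nu>0$ and lengthscale $l$, and is normalized so that $\kappa(x,x)=1$. In this section and its proofs, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,l,\nu,\sigma,R$.

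### 3.1 Theoretical Results

**Theorem 5 (Exact Rates).** *Let $B\ge1$, and let $T/B$ exceed a sufficiently large constant. For the SE kernel,*
$$\mathcal V(\mathcal X,T)\asymp B^{\frac13}T^{\frac23}\,\frac{(\log(T/B))^{\frac{d+1}3}}{(\log\log(T/B))^{\frac d3}}.$$
*For the Matérn kernel,*
$$\mathcal V(\mathcal X,T)\asymp B^{\frac{2\nu+d}{6\nu+5d}}\,T^{\frac{4\nu+4d}{6\nu+5d}}.$$

By Corollary 2, Algorithm 1 attains these rates under the assumptions of Cai and Kandasamy. For fixed $\delta$, it does so with high probability and uniformly in time, up to $\log\log T$ factors. The Matérn exponent of $T$ stays below $4/5$ in every dimension, whereas the earlier exponent tends to $1$. For $d=6$ and $\nu=5/2$ it falls from $14/15$ to $34/45$.

For a fixed sequence $x_{1:T}$ and $\mathcal N(0,\sigma^2)$ noise, define $\operatorname{OPT}(x_{1:T})=\inf\sup_{\|f\|\le R}\mathbb EL_T$, where the infimum is over learners that know the sequence.

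**Theorem 6 (Every Arrival Sequence).** *Consider the Matérn kernel and $T\ge B\ge1$. Let $\Gamma=1$ if $\nu<1$, and $\Gamma=\log(eT/B)$ otherwise. For every $x_{1:T}\in\mathcal X^T$ and every $\|f\|\le R$, Algorithm 1 satisfies*
$$\mathbb EL_T\lesssim\Gamma^{1/3}\operatorname{OPT}(x_{1:T}).$$

**Proof sketch:** Theorem 5 reduces to estimating $D_{\mathcal X}$. The delicate part is the SE lower bound. There the stream moves slowly outward along one coordinate, and Chebyshev polynomials witness that each new point is still uncertain. For Theorem 6, we split dyadic cubes until each holds few arrivals. The resulting tree gives both a partition for the upper bound and a family of bump functions for the lower bound.

## 4 Conclusion

The critical scale (3) determines the minimax loss of cost-aware labeling in every RKHS, and one weighted ridge rule attains it. Our lower bounds use Gaussian noise, so they establish optimality over the sub-Gaussian class rather than its bounded subclass. We do not know whether the factor $\log^{1/3}(eT/B)$ in Theorem 6 is necessary for $\nu\ge1$. We have not evaluated the algorithm empirically.

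# Appendix

## A Proofs

The standard facts used below are collected in Appendix B.

### A.1 Proof of Theorem 1

We first bound the loss by $\Lambda_T$, and then bound $\Lambda_T$.

Let $\mathbb E_t$ denote expectation given the past and $x_t$. This information determines $\tau_t$ and the type of the round. Let $\sum^{\rm r}$ denote a sum over regular rounds. Put $u_t=\|\phi_t\|^2_{W_t^{-1}}$ and $e_t=\hat f_t(x_t)-f(x_t)$. Since $\tau_t\le\bar\tau_t$,
$$u_t\ge\tau_t/g(\tau_t),\quad\text{with equality on regular rounds.} \tag{4}$$
Set $c_t=B+\tau_t$ on regular rounds, $c_t=b$ on forced rounds, and $c_t=0$ on null rounds. Then $B\ell_t\le\ell_tc_t$ and $c_t\le B+\tau_t\le2b$. On every round that is not null, $\mathbb E_t[\ell_tc_t]=\tau_t$.

**Lemma 7.** $\ \mathbb EL_T\le(1+\sqrt3)F\,\mathbb E\Lambda_T$.

*Proof.* We use the usual recursive least squares potential (Azoury and Warmuth, 2001). Let
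$$J_t(h)=R^{-2}\Lambda_t\|h\|^2+\sum_{s<t}\ell_sw_s(y_s-h(x_s))^2,$$
and let $J_t^+$ also include the term $s=t$. Put
$$\Psi_t=J_t(f)-\min J_t=\|f-\hat f_t\|_{W_t}^2,\qquad\Psi_t^+=J_t^+(f)-\min J_t^+,\qquad\Psi_0^+=0.$$
Since $J_t\ge J_{t-1}^+$ pointwise, we have $\Psi_t\le\Psi_{t-1}^++F^2\tau_t$. By Lemma 10,
$$\Psi_t^+-\Psi_t=\ell_t\Big[w_t\xi_t^2-\frac{w_t}{1+w_tu_t}(\xi_t-e_t)^2\Big].$$

On a regular round, $w_t=c_t(\sigma^{-2}+\tau_t^{-2})$ and $w_tu_t=\tau_t^2/\sigma^2$. Hence $w_t/(1+w_tu_t)=c_t/\tau_t^2$, and
$$\Psi_t^+-\Psi_t=\ell_tc_t\Big[\frac{\xi_t^2}{\sigma^2}+\frac{2e_t\xi_t-e_t^2}{\tau_t^2}\Big].$$
On a forced round the increment is at most $w_t\xi_t^2\le2c_t\xi_t^2/\sigma^2$, because $g(b)=2-a(1-a)^2\le2$ with $a=\sigma/b$. Summing over rounds,
$$\Psi_t^++\sum_{s\le t}^{\rm r}\frac{\ell_sc_se_s^2}{\tau_s^2}\le F^2\Lambda_t+2\sum_{s\le t}\frac{\ell_sc_s\xi_s^2}{\sigma^2}+\sum_{s\le t}^{\rm r}\frac{2\ell_sc_se_s\xi_s}{\tau_s^2}. \tag{5}$$
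On regular rounds, Cauchy–Schwarz and (4) also give
$$e_t^2\le u_t\Psi_t=\frac{\tau_t^4\,\Psi_t}{c_t(\sigma^2+\tau_t^2)}. \tag{6}$$
So each term of the last sum in (5) is at most $2\sqrt{2b\Psi_s}\,|\xi_s|/\sigma$ in absolute value. By induction these terms are integrable, and they have mean zero.

Taking expectations in (5) gives $\mathbb E\sum^{\rm r}e_t^2/\tau_t\le(F^2+2)\mathbb E\Lambda_T$. By Cauchy–Schwarz, $\mathbb E\sum^{\rm r}|e_t|\le\sqrt3F\,\mathbb E\Lambda_T$.

The remaining expected loss is at most $F\tau_t$ per round. A regular round has expected labeling cost at most $\tau_t$. A forced round costs $B+\mathbb E_t|\xi_t|\le\tau_t$. A null round costs $|f(x_t)|\le F\tau_t$. ∎

For $S\subseteq\mathcal X$ and $\epsilon,A>0$, define
$$\mathcal I(S,\epsilon,A)=\{t\le T:\ x_t\in S,\ \tau_t>\epsilon,\ \Lambda_t>A\}.$$

**Lemma 8.** *Suppose $A\ge2\epsilon g(\epsilon)$, and put $\rho=A\epsilon/(R^2g(\epsilon))$. On every sample path, $\mathcal I=\mathcal I(S,\epsilon,A)$ contains no null round, and*
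$$\sum_{t\in\mathcal I}\ell_tc_t\le32\,\epsilon g(\epsilon)\operatorname{len}_S(\rho,\beta_\epsilon).$$

*Proof.* On a null round, (4) gives $\tau_t/g(\tau_t)\le u_t\le\tau_t^2/\Lambda_t$, so $\Lambda_t\le\tau_tg(\tau_t)$. For $\epsilon<\tau\le b$,
$$\tau g(\tau)=B+\tau+\sigma^2/\tau+B\sigma^2/\tau^2\le\epsilon g(\epsilon)+b\le2\epsilon g(\epsilon)\le A.$$
Here we used $\epsilon g(\epsilon)\ge B+2\sigma$. Hence no null round lies in $\mathcal I$.

Let $\eta_i=2^i\epsilon$, and let $i_0\ge0$ be the least index with $\eta_{i_0}\ge\sigma$. Assign a labeled round of $\mathcal I$ to level $i<i_0$ if $\eta_i<\tau_t\le2\eta_i$, and to level $i_0$ if $\tau_t>\eta_{i_0}$.

Fix a level, and write $\eta=\eta_i$ and $v=\eta/g(\eta)$. Each of its rounds satisfies
$$c_t\le2(B+\eta),\qquad u_t>v,\qquad w_t=(B+\tau_t)(\sigma^{-2}+\tau_t^{-2})\ge\tfrac14(B+\eta)(\sigma^{-2}+\eta^{-2}).$$
At level $i_0$, the first and third inequalities use $\tau_t\le B+\sigma$ and $\eta\ge\sigma$. The third says that $vw_t\ge\eta^2/(4\sigma^2)$. Therefore $vw_t\ge\beta_\epsilon/n$, where
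$$n=\big\lceil4(\sigma^2+\epsilon^2)/\eta^2\big\rceil\le8(\sigma^2+\epsilon^2)/\eta^2.$$
The bound on $n$ holds because $\eta\le\max\{\epsilon,2\sigma\}$.

We distribute the inputs of this level, in time order, among $n$ lists that remain $(\rho,\beta_\epsilon)$-independent. When $x_t$ is to be placed, let $V^{(j)}=\rho I+\beta_\epsilon\sum_z\phi_z\phi_z^\top$, with the sum over the current list $j$. Since $v\Lambda_t/R^2\ge\rho$, we have $vW_t\succeq\frac1n\sum_jV^{(j)}$. By the monotonicity and convexity in Lemma 10,
$$1<\|\phi_t\|^2_{(vW_t)^{-1}}\le\frac1n\sum_j\|\phi_t\|^2_{(V^{(j)})^{-1}}.$$
So some list can accept $x_t$. The level thus has at most $n\operatorname{len}_S(\rho,\beta_\epsilon)$ rounds. To finish, sum over levels using
$$\sum_{i\ge0}2(B+2^i\epsilon)\,\frac{8(\sigma^2+\epsilon^2)}{4^i\epsilon^2}\le32\,\epsilon g(\epsilon).\qquad∎$$

**The bound in expectation.** For deterministic $A,\epsilon_k>0$, let $\mathcal I=\bigcup_k\mathcal I(S_k,\epsilon_k,A)$. Rounds with $\Lambda_t\le A$ contribute at most $A$ to $\Lambda_T$, so
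$$\Lambda_T\le A+\sum_kM_k\epsilon_k+\sum_{t\in\mathcal I}\tau_t. \tag{7}$$
Membership in $\mathcal I$ is decided before $\ell_t$ is drawn. If $\mathcal I$ has no null rounds, the last sum therefore has the same mean as $\sum_{t\in\mathcal I}\ell_tc_t$.

Choose $\epsilon_k>\epsilon^\star(S_k,M_k)$. Put $U'=\sum_kM_k\epsilon_k$, $A=2U'$ and $D_k=D_{S_k}(\epsilon_k)$. If $\epsilon_k\ge b$, then $\mathcal I(S_k,\epsilon_k,A)$ is empty. It is also empty if $D_k=0$, because then $R\|\phi_x\|\le\epsilon_k$ on $S_k$.

Otherwise $D_k\ge1$ and $g(\epsilon_k)D_k<M_k$, so $A>2\epsilon_kg(\epsilon_k)D_k$. Lemma 8 applies with $\rho\ge(D_k+1)\epsilon_k^2/R^2$. The definition of $D_k$ then gives $\operatorname{len}_{S_k}(\rho,\beta_{\epsilon_k})\le D_k$, so region $k$ contributes at most $32M_k\epsilon_k$. In all cases,
$$\sum_{t\in\mathcal I}\ell_tc_t\le32U'. \tag{8}$$
Thus $\mathbb E\Lambda_T\le35U'$. Let $U'\downarrow U$ and apply Lemma 7, noting that $35(1+\sqrt3)<96$.

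**The bound in probability.** Take $\epsilon_k=2\epsilon^\star(S_k,M_k)$, so that $U'=2U$. Set
$$G=134U'+10b\iota,\qquad P=2(F^2+6+4\iota)G.$$
We apply Lemma 11 five times, each with failure probability $e^{-\iota}=\delta/5$, and work on the intersection of the five events.

1. By (8), $\sum_{\mathcal I}\tau_t\le64U'+4b\iota$. So $\Lambda_T\le67U'+4b\iota\le G$.
2. We have $\sum_t\ell_tc_t\le2\Lambda_T+2b\iota\le G$.
3. Jensen's inequality gives $\mathbb Ee^{a\xi_t^2/(4\sigma^2)}\le e^{a/2}$ for $a\in[0,1]$. Taking $a=\ell_tc_t/(2b)$ yields $\sum_t\ell_tc_t\xi_t^2/\sigma^2\le2G+8b\iota\le3G$.
4. On regular rounds let $X_t=2\ell_tc_te_t\xi_t\tau_t^{-2}\mathbb 1\{\Psi_t\le P\}$. By (6), $X_t$ is conditionally sub-Gaussian with variance proxy $4P\ell_tc_t$. Applying the lemma to $X_t/(4G)$ gives $\sum^{\rm r}_{s\le t}X_s\le P/2+4G\iota$ for all $t\le T$.
5. On regular rounds let $Y_t=\ell_tc_t|e_t|\tau_t^{-1}\mathbb 1\{\Psi_t\le P\}$. By (6), $Y_t\le\sqrt{2bP}$. So $\sum^{\rm r}\mathbb E_tY_t\le2\sum^{\rm r}Y_t+2\iota\sqrt{2bP}$.

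Suppose $\Psi_s\le P$ for all $s<t$. Then (5) at time $t-1$, together with $\Psi_t\le\Psi_{t-1}^++F^2\tau_t$, gives
$$\Psi_t\le F^2G+6G+P/2+4G\iota=P.$$
By induction all the indicators equal one. In particular $\mathbb E_tY_t=|e_t|$, and (5) gives $\sum^{\rm r}\ell_tc_te_t^2/\tau_t^2\le P$. Cauchy–Schwarz yields $\sum^{\rm r}Y_t\le\sqrt{GP}$. Since $P\le22F^2\iota G$ and $b\iota\le G$, item 5 gives $\sum^{\rm r}|e_t|=O(F\iota G)$.

Finally, labels cost at most $G$ and null rounds cost at most $FG$. The errors on forced rounds total at most $\sum_t\ell_tc_t|\xi_t|/\sigma\le\sqrt3G$. ∎

### A.2 Proof of Theorem 3

Fix $\epsilon\le b$ with $g(\epsilon)D_S(\epsilon)\ge T$. Let $m=\lceil T/g(\epsilon)\rceil$, so that $m\le\min\{D_S(\epsilon),T\}$. Put $\rho=m\epsilon^2/R^2$ and $\beta=\beta_\epsilon$. By monotonicity there is a $(\rho,\beta)$-independent sequence $z_1,\dots,z_m$ in $S$.

Present each $z_i$ in turn for a block of $M=\lfloor T/m\rfloor$ rounds, and fill any remaining rounds arbitrarily. Then $M\le g(\epsilon)$ and $mM\ge T/2$.

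We work in the span of the $\phi_{z_i}$ and draw $f\sim\mathcal N\big(0,\frac{R^2}{9m}I\big)$ there. By Markov's inequality, $\mathbb P(\|f\|>R)\le1/9$. Let $n_i$ be the number of labels bought in block $i$, and put $\omega_i=n_i\epsilon^2/(9\sigma^2)$. Labeling decisions depend only on observed data and independent randomness, so the posterior is Gaussian. During block $i$ its precision operator is at most
$$\frac9{\epsilon^2}\Big(\rho I+\sum_{j\le i}\omega_j\phi_{z_j}\phi_{z_j}^\top\Big). \tag{9}$$
Call a round $t\le mM$ *resolved* if the posterior variance of $f(x_t)$, at the moment of prediction, is below $\epsilon^2/36$.

**Claim.** On every sample path, at most $9BN_T/\epsilon$ rounds are resolved.

Let $V_i$ be as in (1), and put $a_i=\|\phi_{z_i}\|^2_{V_{i-1}^{-1}}>1$.

*Case $B\le\epsilon/2$.* Since $\epsilon\le B+\sigma$, we have $\epsilon\le2\sigma$. Hence $n_i\le g(\epsilon)\le7.5\,\sigma^2/\epsilon^2$, and $\omega_i\le1\le\beta$ for all $i$. By (9) and Lemma 10, the variance in block $i$ is at least $\frac{\epsilon^2}9\cdot\frac{a_i}{1+a_i}>\frac{\epsilon^2}{18}$. No round is resolved.

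*Case $B>\epsilon/2$.* Put $\bar n=1+\sigma^2/\epsilon^2$. Then $M\le3B\bar n/\epsilon$ and $\omega_i/\beta=n_i/(9\bar n)$. Define
$$V_i'=V_i+\sum_{j\le i}\omega_j\phi_{z_j}\phi_{z_j}^\top,\qquad a_i'=\|\phi_{z_i}\|^2_{(V'_{i-1})^{-1}}\le a_i.$$
By Lemma 10,
$$1\le\frac{\det V_m'}{\det V_m}=\prod_i\frac{1+(\beta+\omega_i)a_i'}{1+\beta a_i}\le\exp\Big(\frac{N_T}{9\bar n}\Big)\prod_i\frac{1+\beta a_i'}{1+\beta a_i}.$$
Each factor in the last product is at most $1$, and is at most $2/3$ when $a_i'\le1/3$. So the number of blocks with $a_i'\le1/3$ is at most $N_T/(9\bar n\log\frac32)\le N_T/\bar n$.

If $\omega_i>1$, then $n_i\ge\max\{1,\sigma^2/\epsilon^2\}\ge\bar n/2$. This happens in at most $2N_T/\bar n$ blocks.

In every other block, (9) bounds the variance below by $\frac{\epsilon^2}9(1/a_i'+\omega_i)^{-1}\ge\epsilon^2/36$. So at most $3MN_T/\bar n\le9BN_T/\epsilon$ rounds are resolved, which proves the claim.

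Let $Y$ count the rounds $t\le mM$ that are resolved or have $|p_t-f(x_t)|\ge\epsilon/12$. The claim gives $L_T\ge\epsilon Y/12$. On an unresolved round, the posterior probability of such an error is at least $\mathbb P(|\mathcal N(0,1)|\ge\frac12)>0.6$. Hence $\mathbb EY\ge0.6\,mM$. Since $Y\le mM$,
$$\sup_{\|f\|\le R}\mathbb EL_T\ \ge\ \mathbb E\big[L_T\mathbb 1\{\|f\|\le R\}\big]\ \ge\ \frac\epsilon{12}\Big(0.6-\frac19\Big)\frac T2=\frac{11}{540}\,T\epsilon.$$
Because $11/540>1/50$, choosing $\epsilon$ close enough to $\epsilon^\star(S,T)$ completes the proof. ∎

### A.3 Proof of Theorem 5

Here and in §A.4 we take $\mathcal H$ to be the RKHS on $\mathbb R^d$. This is harmless, since independence depends only on Gram matrices and restriction to $\mathcal X$ does not increase norms.

Write $\mathsf L=\log(1/\epsilon)$. We will show that, for all small $\epsilon$,
$$D_{\mathcal X}(\epsilon)\asymp\frac{\mathsf L^{d+1}}{(\log\mathsf L)^d}\quad\text{(SE)},\qquad D_{\mathcal X}(\epsilon)\asymp\epsilon^{-\frac{2d}{2\nu+d}}\quad\text{(Matérn)}. \tag{10}$$
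For $\epsilon\le1\le B$ we have $g(\epsilon)\asymp B\epsilon^{-3}$, and $gD_{\mathcal X}$ is nonincreasing. Substituting (10) into (3) gives
$$\epsilon^\star\asymp\Big(\frac BT\cdot\frac{\log^{d+1}(T/B)}{(\log\log(T/B))^d}\Big)^{1/3}\quad\text{(SE)},\qquad\epsilon^\star\asymp\Big(\frac BT\Big)^{\frac{2\nu+d}{6\nu+5d}}\quad\text{(Matérn)}.$$
The theorem then follows from Corollary 4.

**A determinant bound.** Let $z_1,\dots,z_m$ be $(\rho,\beta)$-independent with $\beta\ge1$. The sequence is then also $(\rho,1)$-independent. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1m\sum_i\phi_{z_i}\phi_{z_i}^\top$, all of which are at most $1$. If every $\phi_{z_i}$ is within distance $\Delta$ of one $N$-dimensional subspace, then $\sum_{i>N}\lambda_i\le\Delta^2$. Each point at least doubles the determinant in (1), so
$$m\log2\le\sum_i\log(1+m\lambda_i/\rho)\le N\log(1+m/\rho)+m\Delta^2/\rho. \tag{11}$$
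In the definition of $D_{\mathcal X}(\epsilon)$ we have $m/\rho=R^2/\epsilon^2$.

#### Squared exponential kernel

*Upper estimate.* Keep the basis functions of Lemma 12 with $|\alpha|<n$. This gives $N\le n^d$ and $\Delta^2\le(d/l^2)^n/n!$. Some $n\asymp\mathsf L/\log\mathsf L$ makes $\Delta\le\epsilon/R$. Then (11) gives $m\lesssim n^d\mathsf L$.

*Lower estimate.* Assume $\epsilon\le\sigma$, so that $\beta_\epsilon\le2$. Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n\ge2$, and put
$$\chi(y)=\frac{y\,(1-\mathsf T_n(y))}{n^2(1-y)}.$$
This is a polynomial of degree $n$, and $\chi(1)=1$ because $\mathsf T_n'(1)=n^2$. Let $a=8e^{1/(2l^2)}/n^2$. Since $|\mathsf T_n|\le1$ on $[0,1]$, for integers $j\ge1$ we have
$$\big|\chi\big((1+a)^{-j}\big)\big|\le\frac2{n^2((1+a)^j-1)}\le\frac{e^{-1/(2l^2)}}{4j}.$$

Let $r_i=(1+a)^i/n$ for all $i\ge0$ with $r_i\le1$. List the points $(r_i,v)$, for $v\in\{1/n,2/n,\dots,1\}^{d-1}$, in order of increasing $i$. There are $m\asymp n^{d+1}\log n$ of them.

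Let $\pi_v$ be the tensor Lagrange polynomial that equals $1$ at $v$ and $0$ at the other grid points, with $\pi_v=1$ if $d=1$. For $z=(r_i,v)$, take the witness
$$h(x)=e^{(|z|^2-|x|^2)/(2l^2)}\,\chi(x_1/r_i)\,\pi_v(x_2,\dots,x_d).$$
Then $h(z)=1$. Among earlier points, $h$ can be nonzero only at the points $(r_{i-j},v)$ with $j\ge1$, where $|h|\le1/(4j)$. So the last term of (2) is at most $2\sum_j(4j)^{-2}<1/4$.

It remains to bound $\|h\|$. The absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$, and hence so do those of $\chi$. Rescaling by $1/r_i\le n$ multiplies this sum by at most $n^n$. For $\pi_v$ the corresponding sum is at most $(2n)^{n(d-1)}$. The degree in each variable is at most $n$, so Lemma 12 gives $\|h\|^2\le e^{O(n\log n)}$.

Choose $n=\lfloor c\,\mathsf L/\log\mathsf L\rfloor$ for a small constant $c>0$. Then $m\epsilon^2R^{-2}\|h\|^2<3/4$ for small $\epsilon$, and (2) holds. Therefore $D_{\mathcal X}(\epsilon)\ge m\asymp\mathsf L^{d+1}/(\log\mathsf L)^d$.

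#### Matérn kernel

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. For a cube $Q$ with center $x_Q$ and side $r_Q\le1$, put $\psi_Q(x)=\psi((x-x_Q)/r_Q)$. Its support lies in $2Q$, the open concentric cube of twice the side.

**Lemma 9.**

*(a) If the cubes $2Q$ are disjoint, then $\big\|\sum_Q\alpha_Q\psi_Q\big\|^2\lesssim\sum_Q\alpha_Q^2r_Q^{-2\nu}$.*

*(b) The features $\{\phi_x:x\in Q\}$ lie within distance $O(r_Q^\nu)$ of a subspace of dimension $O(1)$. If $\nu<1$, this set has diameter $O(r_Q^\nu)$.*

*Proof.* (a) By Lemma 12 we may use the Sobolev–Slobodeckij norm of order $\nu+d/2$. Scaling gives $\|\psi_Q\|^2\lesssim r_Q^{-2\nu}$. The integer-order terms of the squared norm add over disjoint supports. In the double integral of the fractional term, at most two bumps contribute at any pair of points, which costs a factor of at most $2$.

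(b) Identify $\phi_x$ with $e^{i\omega\cdot x}$ as in Lemma 12, and let $k=\lfloor\nu\rfloor+1$. Approximate $\phi_x$ by
$$\mathbb 1\{|\omega|\le1/r_Q\}\;e^{i\omega\cdot x_Q}\sum_{j<k}\frac{(i\omega\cdot(x-x_Q))^j}{j!}.$$
As $x$ varies, these functions span a space of dimension at most $k^d$. The squared error is at most a constant times
$$\int\min\{1,(r_Q|\omega|)^{2k}\}\,|\omega|^{-2\nu-d}\,d\omega\asymp r_Q^{2\nu}.$$
If $\nu<1$, then $k=1$, and the same integral bounds $\|\phi_x-\phi_{x_Q}\|^2$ up to a constant. ∎

Divide $\mathcal X$ into $n^d$ equal cubes. By Lemma 9(b), all features lie within $O(n^{-\nu})$ of a subspace of dimension $O(n^d)$. This holds for every $n$, so the eigenvalues in (11) satisfy $\lambda_i\lesssim i^{-1-2\nu/d}$. The first inequality of (11) then gives $m\lesssim\epsilon^{-2d/(2\nu+d)}$.

Conversely, list the $m=n^d$ centers, with witnesses $\psi_Q$. Each witness equals $1$ at its own center and $0$ at the others. By Lemma 9(a), condition (2) holds whenever $n^{2\nu+d}\epsilon^2$ is below a small constant. This proves (10). ∎

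### A.4 Proof of Theorem 6

Let $M_Q$ be the number of arrivals in $Q$, and write $\operatorname{OPT}=\operatorname{OPT}(x_{1:T})$.

**A lower bound from bumps.** Take cubes with disjoint doubles, and heights $\alpha_Q>0$ with $M_Q\alpha_Q^3\ge B$. Put $H=\sum_Q\alpha_Q^2r_Q^{-2\nu}$. We claim that
$$\operatorname{OPT}\gtrsim\min\{1,H^{-1/2}\}\sum_QB\alpha_Q^{-2}. \tag{12}$$

We use Assouad's method (Tsybakov, 2009). By Lemma 9(a), there is $\theta\le1$ with $\theta\gtrsim\min\{1,H^{-1/2}\}$ such that every function $\theta\sum_Q\pm\alpha_Q\psi_Q$ has norm at most $R$. Draw the signs independently and uniformly.

Fix $Q$ and all other signs. Let $\mathbb P_\pm$ be the two laws of the interaction, and let $N_Q$ count the labels bought in $2Q$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2\alpha_Q^2\,\mathbb E_+N_Q/\sigma^2.$$
If $\mathbb E_+N_Q\ge\sigma^2/(4\alpha_Q^2)$, the labeling cost in $2Q$, averaged over the sign, is at least $B\sigma^2/(8\alpha_Q^2)$. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$. Each arrival in $Q$ then has average error at least $\theta\alpha_Q/2$, for a total of at least $\theta B/(2\alpha_Q^2)$. Summing over the disjoint sets $2Q$ proves (12).

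Taking $Q=\mathcal X$ and $\alpha_Q=(B/T)^{1/3}$ gives $\operatorname{OPT}\gtrsim B^{1/3}T^{2/3}$. Always predicting zero gives $\operatorname{OPT}\le RT$. Hence
$$Z:=\max\{\operatorname{OPT},B^{1/3}T^{2/3}\}\asymp\operatorname{OPT},\qquad B\le Z\lesssim T.$$

**Heavy cubes.** Assign boundaries so that each generation of dyadic cubes partitions $\mathcal X$. For a dyadic cube $Q$, put
$$\epsilon_Q=(Br_Q^{2\nu}/Z)^{1/4}\le1,\qquad v_Q=B/\epsilon_Q^2=\sqrt{BZ}\,r_Q^{-\nu}.$$
Call $Q$ *heavy* if $M_Q\epsilon_Q^3\ge\Gamma B$. There are finitely many heavy cubes, and the parent of a heavy cube is heavy. Let $\Sigma=\sum_{Q\text{ heavy}}v_Q$. We show that
$$\Sigma\lesssim\Gamma^{-2/3}Z. \tag{13}$$

Assume $\Sigma>0$. Scan the heavy cubes from smallest to largest, and keep a cube if its double misses the doubles of those already kept. A kept cube excludes $O(1)$ cubes of each equal or larger size. Since $v_Q$ decreases geometrically with size, the kept cubes have total weight $\gtrsim\Sigma$.

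Apply (12) to the kept cubes with $\alpha_Q=\Gamma^{-1/3}\epsilon_Q$. Because $\epsilon_Q^2r_Q^{-2\nu}=v_Q/Z$, we have $H\le\Sigma/Z$. Therefore
$$Z\ge\operatorname{OPT}\gtrsim\Gamma^{2/3}\min\{\Sigma,\sqrt{Z\Sigma}\}.$$
Since $\Gamma\ge1$, either value of the minimum implies (13).

**The partition.** The maximal cubes that are not heavy form a finite partition $\mathcal P$ of $\mathcal X$. Each is either $\mathcal X$ or a child of a heavy cube. Using (13) and $\Gamma\sqrt{B/Z}\le\Gamma(B/T)^{1/3}\lesssim1$, we get
$$\Gamma\sum_{Q\in\mathcal P}v_Q\le\Gamma\sqrt{BZ}+2^{d+\nu}\,\Gamma\,\Sigma\lesssim\Gamma^{1/3}Z. \tag{14}$$

Every $Q\in\mathcal P$ has $\epsilon_Q\gtrsim(B/T)^{1/3}$. For a child of a heavy cube, this holds because the parent has at most $T$ arrivals. For $Q=\mathcal X$, it follows from $Z\lesssim T$. Consequently $\epsilon_Qg(\epsilon_Q)\asymp v_Q\lesssim Z$.

Take $A=C_1Z$ for a large constant $C_1$. Then Lemma 8 applies to each $(Q,\epsilon_Q,A)$. Its parameter $\rho_Q$ satisfies
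$$\rho_Q\asymp C_1Z\epsilon_Q^4/B=C_1r_Q^{2\nu},\qquad\rho_Q\gtrsim(B/T)^{2/3},$$
with implied constants independent of $C_1\ge1$.

We check that $\operatorname{len}_Q(\rho_Q,\beta_{\epsilon_Q})\lesssim\Gamma$. By Lemma 9(b), for large $C_1$ the last term of (11) is at most $m/4$. Thus $m\lesssim\log(1+m/\rho_Q)$, which gives $m\lesssim\log(eT/B)$.

If $\nu<1$, consider any $z_1,z_2,z_3\in Q$, with $V_2$ as in (1), and let $\bar\phi=(\phi_{z_1}+\phi_{z_2})/2$. For every $h$ we have $\langle\bar\phi,h\rangle^2\le\frac12\|h\|_{V_2}^2$. Hence, for large $C_1$,
$$\|\phi_{z_3}\|_{V_2^{-1}}\le2^{-1/2}+\rho_Q^{-1/2}\|\phi_{z_3}-\bar\phi\|<1.$$
So the length is at most $2$ in this case.

Finally, $M_Q\epsilon_Q<\Gamma v_Q$ for $Q\in\mathcal P$, since these cubes are not heavy. Combining (7), Lemma 8 and (14),
$$\mathbb E\Lambda_T\lesssim Z+\Gamma\sum_{Q\in\mathcal P}v_Q\lesssim\Gamma^{1/3}\operatorname{OPT}.$$
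Lemma 7 completes the proof. ∎

## B Supplementary Tools

**Lemma 10 (Rank-one updates).** *Let $V\succeq\rho I$ be bounded and self-adjoint, with $\rho>0$. Let $w\ge0$ and $u=\|\phi\|^2_{V^{-1}}$. Then*
$$u=\sup_{h\ne0}\frac{\langle\phi,h\rangle^2}{\|h\|_V^2}=\sup_h\big\{2\langle\phi,h\rangle-\|h\|_V^2\big\},$$
*so $u$ is convex and nonincreasing in $V$. Moreover,*
$$\|\phi\|^2_{(V+w\phi\phi^\top)^{-1}}=\frac u{1+wu},\qquad\min_h\big\{\|h\|_V^2+w(y-\langle\phi,h\rangle)^2\big\}=\frac{wy^2}{1+wu}.$$
*In finite dimension, $\det(V+w\phi\phi^\top)=(1+wu)\det V$.*

**Lemma 11 (Ville's inequality).** *Let $X_t$ be adapted and $Y_t$ predictable, with $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le e^{Y_t}$. With probability at least $1-e^{-\iota}$, $\ \sum_{s\le t}X_s\le\sum_{s\le t}Y_s+\iota$ for all $t$.*

*In particular, if $X_t\in[0,c]$ has conditional mean $\bar X_t$, then each of*
$$\sum X_t\le2\sum\bar X_t+c\iota,\qquad\sum\bar X_t\le2\sum X_t+2c\iota$$
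*holds with probability at least $1-e^{-\iota}$.*

The second part follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. We also use that a $\sigma$-sub-Gaussian variable $\xi$ has mean zero, variance at most $\sigma^2$, and $\mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$.

**Lemma 12 (The two spaces).**

*(a) (Steinwart et al., 2006.) The functions $e^{-|x|^2/(2l^2)}x^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$, for $\alpha\in\mathbb N_0^d$, form an orthonormal basis of the SE space.*

*(b) (Wendland, 2004, Chapter 10.) The Matérn kernel has spectral density $\asymp(1+|\omega|^2)^{-\nu-d/2}$. Its space is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. The map $\phi_x\mapsto e^{i\omega\cdot x}$ extends to an isometry onto the Hermitian-symmetric functions in $L^2$ of the spectral measure.*
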